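\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Pmax}{\Pi_{\max}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{Lossy Source-Channel Secrecy with Causal Disclosure\\ Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite memoryless source is sent over a finite memoryless wiretap channel, with one channel use per symbol. The legitimate receiver must meet a distortion constraint. Secrecy is measured by the distortion of an eavesdropper who sees her channel output together with the past source symbols, the past reconstructions, or both. It is shown that no algorithm approximates the optimal tradeoff to a prescribed accuracy when the alphabets, rational probabilities and distortion measures are given as input. It is undecidable even whether the receiver can have zero distortion while the eavesdropper does no better than a blind guess. Hence no single-letter maximization with computable cardinality bounds and closed constraints describes the tradeoff in general, although one does when the secrecy resource is a shared key. The main step is a converse, for a specially built family of sources and channels, showing that every code with this ideal performance is essentially a permutation of uncoded source bits. The channel then tests relations among the permutations, a problem that Bowen, Chapman, Lubotzky and Vidick proved undecidable.
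\end{abstract}

\section{Introduction}
The classical models of secrecy have exact solutions. Shannon found the amount of key needed to hide a message \cite{Shannon}. Wyner \cite{Wyner}, and then Csisz\'ar and K\"orner \cite{CK}, found the equivocation that a noisy channel can impose on an eavesdropper. Yamamoto measured secrecy instead by the distortion of the eavesdropper's estimate of the source \cite{Yamamoto}. This measure alone is too weak, since a vanishing rate of key already maximizes it \cite{Cheap}. Cuff repaired it with \emph{causal disclosure}: before each estimate, the eavesdropper (Eve) is shown the past of the system \cite{Cuff}. When the transmitter (Alice) and receiver (Bob) share a key and a noiseless link, Schieler and Cuff gave a single-letter solution. It covers lossy reconstruction, and disclosure of the source, of Bob's actions, or of both \cite{SC}.

Schieler, Song, Cuff and Poor asked what happens when the key is replaced by a wiretap channel \cite{SSCP}. They gave lower and upper bounds for lossless reconstruction and pointed to the lossy game as the more general problem. Song, Cuff and Poor took up that problem and improved the lower bound by hybrid coding \cite{SCP}. Their upper bound on Eve's distortion is the distortion $\Pmax$ of a blind guess, and they left nontrivial upper bounds open. In neighboring models, analog transmission is known to beat separate source and channel coding \cite{VPS,YLL}. One could hope that a sufficiently refined hybrid scheme would eventually meet a matching converse.

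We show that no computable characterization of the lossy problem exists. Given any Turing machine, we construct a finite memoryless source and wiretap channel for which Bob can have zero distortion and Eve distortion $\Pmax$ if and only if the machine halts. This holds for all three forms of disclosure. Every upper bound that can be evaluated by an algorithm is therefore loose on some system. The alphabets grow with the machine. We make no claim about alphabets of fixed size, or about lossless reconstruction of the whole source.

The source in the construction has two parts. Eve wants to guess the first part. Bob must reproduce it, and must also report one bit, of his choice, from each of several groups of bits in the second part. He needs everything that his channel delivers. We prove that Alice can keep the first part secret only by sending the second part essentially uncoded, so that it serves as a one-time pad. She remains free to permute the groups over time. Eve's channel is arranged so that a pad is used twice unless those permutations satisfy a prescribed list of relations.

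The undecidability of such permutation problems is due to Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}, who build on \cite{MIP}. It is the only deep result that we use without proof. Uncomputability has been shown before for channels with memory \cite{EP}, and undecidability for network coding \cite{Li}. Recent preprints treat the capacity of Gaussian networks \cite{Gauss} and of quantum channels \cite{Quantum}, and the latter starts from the same permutation tests as we do. Our system is classical and memoryless, with one sender, one receiver, one eavesdropper and no side information beyond the disclosed past.

\section{Problem Statement}
A \emph{system} consists of a source distribution $P_S$, a channel $P_{Y,Z|X}$, a distortion measure $d(s,\hat s)\ge0$ for Bob, and a payoff function $\pi(s,t)\ge0$, all on finite alphabets. It is \emph{rational} if all of these numbers are rational. Alice observes an i.i.d.\ sequence $S^n$ and sends $X^n$ through the memoryless channel. Bob receives $Y^n$ and produces $\hat S^n$. Eve receives $Z^n$, and she chooses her $i$th action after also seeing $W^{i-1}$. We consider three forms of disclosure:
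\begin{equation}\label{forms}
W_i=S_i,\qquad W_i=\hat S_i,\qquad W_i=(S_i,\hat S_i).
\end{equation}
The model of \cite{SSCP} is introduced with the second form, and that of \cite{SCP} uses the first.

\begin{defn}
A code of blocklength $n$ is a pair of conditional distributions, an encoder $P_{X^n|S^n}$ and a decoder $P_{\hat S^n|Y^n}$.
\end{defn}

\begin{defn}
A pair $(D,\Pi)$ is achievable if there is a sequence of codes with
\begin{align*}
\limsup_{n\to\infty}\ \Ebb\Big[\frac1n\sum_{i=1}^n d(S_i,\hat S_i)\Big]&\le D,\\
\liminf_{n\to\infty}\ \min_{\{t_i\}}\Ebb\Big[\frac1n\sum_{i=1}^n \pi\big(S_i,t_i(W^{i-1},Z^n)\big)\Big]&\ge\Pi .
\end{align*}
The optimal payoff $\Pi^*(D)$ is the supremum of $\Pi$ over achievable pairs $(D,\Pi)$.
\end{defn}

The achievable set is closed, by the usual diagonal argument. Eve can ignore her observations, so
\[
\Pi^*(D)\le\Pmax:=\min_t\Ebb[\pi(S,t)].
\]
Logarithms are to base two, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$.

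\section{Main Result}
\begin{thm}\label{main}
There is an algorithm that maps a Turing machine to a rational system with the following properties. The functions $d$ and $\pi$ take values in $\{0,1\}$, and uncoded transmission gives Bob zero distortion. Under each form of disclosure in (\ref{forms}), the pair $(0,\Pmax)$ is achievable if and only if the machine halts on the empty input.
\end{thm}

The difficulty is not confined to $D=0$. It also persists when Bob and Eve use the same distortion measure, as they do in \cite{SCP}.

\begin{cor}\label{uncomp}
Fix a form of disclosure in (\ref{forms}). Consider rational systems in which $\pi=d$ takes values in $[0,1]$ and Bob can attain zero distortion. No algorithm, given such a system and a rational $D>0$, lists a sequence of rationals whose infimum is $\Pi^*(D)$. In particular, no algorithm approximates $\Pi^*(D)$ to a given accuracy.
\end{cor}

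Consider any expression that maximizes a computable continuous function over distributions on alphabets of computably bounded size, subject to finitely many non-strict inequalities between such functions. Mutual informations, Markov conditions and terms like $\min_{t(u)}\Ebb[\pi(S,t(U))]$ are all allowed. Searching finer and finer grids, with the constraints relaxed accordingly, gives upper bounds that converge to the maximum. By Corollary~\ref{uncomp}, no such expression equals $\Pi^*(D)$ for all systems. The same holds for $k$-letter expressions in which $k$ is computable from the system.

The rest of this section builds the system. The two directions of Theorem~\ref{main} are proved in Sections~\ref{lower} and~\ref{upper}, and Corollary~\ref{uncomp} in Section~\ref{finish}.

\subsection{Permutation Tests}
An \emph{action} of a finite set of generators assigns to each generator a permutation of a nonempty finite set $\Omega$. Words are read from left to right, and $jw$ denotes the image of $j\in\Omega$ under the word $w$.

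\begin{thm}[{\cite[Theorems 7.3 and 7.4]{BCLV}, \cite[Theorem 2.31]{BCV}}]\label{bclv}
There is an algorithm that maps a Turing machine to a finite set $\Gamma_0$, words $w_1,\dots,w_k$ in the free group on $\Gamma_0$, and a Boolean function $\Phi$, with the following property. Say that a point $j$ passes if $\Phi(1_{\{jw_1=j\}},\dots,1_{\{jw_k=j\}})=1$. If the machine halts, then in some action every point passes. Otherwise there is $\gamma_0>0$ such that, in every action, at least a fraction $\gamma_0$ of the points do not pass.
\end{thm}

Here $\Phi$ is the conjunction of the challenges that have positive probability in the subgroup test of \cite{BCLV}. Our channel checks conditions of a more special form.

\begin{defn}
A \emph{test} consists of a finite set $\Gamma$ of generators, a distinguished generator $u$, and finitely many clauses. A \emph{clause} is a nonempty finite list of words, each a nonempty product of distinct generators without inverses. A clause holds at $j$ if one of its words fixes $j$. A point is \emph{bad} if $u$ fixes it or some clause does not hold at it.
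\end{defn}

\begin{lemma}\label{test}
There is an algorithm that maps a Turing machine to a test with the following properties.
\begin{enumerate}[(a)]
\item If the machine halts, there is a constant $c_0$ such that, for every $r\ge1$, some action satisfies all clauses at all points and gives $u$ exactly $c_0$ cycles, each of length $r$.
\item If the machine does not halt, the fraction of bad points is bounded away from zero over all actions.
\end{enumerate}
\end{lemma}

\begin{proof}
We first allow arbitrary words. We remove negations with a sign flip $J$ and controlled flips $z$, a device borrowed from the permutation strategies of \cite{BCLV,BCV}. Add generators $J,v,u$ and $z_{l,1},z_{l,2}$ for $l\in[k]$. Write $\Phi$ in conjunctive normal form. Represent the literal ``$jw_l=j$'' by the word $w_l$, and its negation by the two words
\begin{equation}\label{neg}
z\,w_l\,z\,w_l^{-1}J,\qquad z\in\{z_{l,1},z_{l,2}\}.
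\end{equation}
Add the clauses $\{J^2\}$ and $\{u^{-1}Jv^{-1}Jv\}$. For every $z=z_{l,a}$ add $\{z,zJ\}$. For every $g$ that is in $\Gamma_0$ or is one of the $z_{l,a}$, add $\{JgJg^{-1}\}$.

For (a), take an action on $\Omega$ in which every point passes. Cycles can be colored with three colors, so there are maps $c_l:\Omega\to\Fbb_2^2$ with $c_l(j)\ne c_l(jw_l)$ whenever $jw_l\ne j$. On $\Omega\times\mathbb Z_r\times\Fbb_2$, let $\Gamma_0$ act on the first coordinate $j$. Let $J$ add $1$ to the last coordinate, and let $z_{l,a}$ add to it the $a$th bit of $c_l(j)$. One of the words (\ref{neg}) then fixes a point exactly when $jw_l\neq j$. The involution that exchanges $(j,b,1)$ and $(j,b+1,0)$ has no fixed points, so it equals $v^{-1}Jv$ for some $v$. Put $u=Jv^{-1}Jv$. All clauses hold, and $u$ has $2|\Omega|$ cycles of length $r$.

For (b), suppose that along some sequence of actions the fraction of bad points tends to zero. ``Almost all'' will mean all but $o(|\Omega|)$. The fixed sets of $J$ and $v^{-1}Jv$ have equal size, and they are almost disjoint because $u$ has few fixed points. Hence the set $\Omega_1$ of points moved by $J$ has size at least $(\frac12-o(1))|\Omega|$. Each $g\in\Gamma_0$ commutes with $J$ at almost all points, so it maps almost all of $\Omega_1$ into $\Omega_1$. Changing $o(|\Omega|)$ values gives an action of $\Gamma_0$ on $\Omega_1$ in which every $w_l$ acts as before at almost all points.

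For almost all $j\in\Omega_1$, both $J$ and every $z_{l,a}$ preserve the pair $\{j,jJ\}$, and $w_l$ fixes $jJ$ if it fixes $j$. If $jw_l=j$ at such a point, both words (\ref{neg}) send $j$ to $jJ\ne j$. Thus a word (\ref{neg}) that fixes $j$ certifies the negated literal. Almost all points of $\Omega_1$ therefore pass, and the machine halts by Theorem~\ref{bclv}.

It remains to put the words in the required form. Write an empty word as $JJ^{-1}$, and let $m$ be the greatest word length. Replace each generator $g$ by generators $g_a,\bar g_a$ for $a\in[m]$, with the clauses $\{g_a\bar g_b\}$ for all $a,b$. In the old words, replace $g$ or $g^{-1}$ in position $a$ by $g_a$ or $\bar g_a$. Distinguish $u_1$. The new clauses say that $g_a=g_1$ and $\bar g_a=g_1^{-1}$, so (a) and (b) are preserved.
\end{proof}

\subsection{Source}
Fix the test of Lemma~\ref{test}. We introduce \emph{wires}, each labeled by a generator:
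\begin{itemize}
\item a \emph{clause wire} for each position in each word of each clause, labeled by the generator in that position;
\item one \emph{loop wire}, labeled $u$;
\item a \emph{reference wire} for each $g\in\Gamma$, labeled $g$ and also denoted by $g$.
\end{itemize}
A wire $f$ has two \emph{ports}, $f^-$ and $f^+$. Let $\Ecal$ be the set of ports. Give the ports pairwise distinct sizes $L_e\ge3$, and put $L=\max_eL_e$. The \emph{cells} of port $e$ are the pairs $(e,b)$ with $b\in[L_e]$, and $\Ccal$ is the set of all cells. For a vector in $\Fbb_2^{\Ccal}$, the \emph{parity} of a port is the sum of the entries in its cells.

A \emph{probe} is one of the following sets of ports:
\begin{itemize}
\item the \emph{root} of a clause, consisting of $f^-$ for the first wire $f$ of each of its words;
\item a \emph{link} $\{f_1^+,f_2^-\}$, where $f_1,f_2$ are consecutive wires of a word;
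\item an \emph{end} $\{f^+\}$, where $f$ is the last wire of a word, the loop wire, or a reference wire;
\item the \emph{loop} $\{f^-,f^+\}$, where $f$ is the loop wire;
\item a \emph{bridge} $\{f^-,g^-\}$, where $f$ is a clause wire or the loop wire, and $g$ is its label.
\end{itemize}
Let $\Pcal$ be the set of probes, and let $\Qcal$ be the disjoint union of $\Pcal$ and $\Ccal$.

The source is $S=(M,U)$, with $M$ and $U$ independent. The part $M$ is uniform on $\Fbb_2^{\Qcal}$. The part $U$ is uniform over the vectors in $\Fbb_2^{\Ccal}$ in which the two ports of each wire have equal parity. Since $L_e\ge3$, the following holds.
\begin{itemize}
\item[(U)] The parities of different wires are independent and uniform. The entries of $U$ in any set of cells with at most two cells per port are independent and uniform, and jointly independent of the parities.
\end{itemize}
A reconstruction is $\hat S=(\hat M,(K_e,\hat U_e)_{e\in\Ecal})$, with $K_e\in[L_e]$ and $\hat U_e\in\Fbb_2$. Its distortion is $0$ if $\hat M=M$ and $\hat U_e=U_{e,K_e}$ for every $e$, and is $1$ otherwise. Eve's action is $t\in\Fbb_2^{\Qcal}$, and $\pi(S,t)=1_{\{t\ne M\}}$. Thus $\Pmax=1-2^{-|\Qcal|}$.

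\subsection{Channel}
Two distinct probes \emph{conflict} in any of the following cases:
\begin{enumerate}[(C1)]
\item they share a port;
\item one is the root of a clause and the other is the end of one of its words;
\item one is the end of a reference wire $g$ and the other contains $f^+$ for another wire $f$ labeled $g$.
\end{enumerate}
The channel input is $X=(F,V)\in\Fbb_2^{\Qcal}\times\Fbb_2^{\Ccal}$. Each $q\in\Qcal$ has a \emph{pad} $\ell_q(V)$. If $q$ is a cell, its pad is $V_q$. If $q$ is a probe, its pad is the sum of the parities of its ports.

For Bob, the channel draws independent uniform $B_e\in[L_e]$ and outputs
\[
Y=\big(F,\ (B_e,V_{e,B_e})_{e\in\Ecal}\big).
\]
In particular, $X=S$ gives him zero distortion.

For Eve, the channel draws a uniformly random conflict-free set $A\subseteq\Pcal$, a uniformly random pair of distinct cells in each port, and a uniform bit $\Lambda$. These are independent of each other and of the $B_e$. The chosen probes and cells are called \emph{active}, and together they form the set $\bar A\subseteq\Qcal$. Eve's output is
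\[
Z=\big(\bar A,\ \Lambda,\ (\ell_q(V)+\Lambda F_q)_{q\in\bar A}\big).
\]
The system is rational and is computable from the test.

\subsection{Wirings}
A \emph{wiring} on $[n]$ assigns a permutation $\alpha_f$ of $[n]$ to every wire $f$. It describes an input sequence in which a bit $a_f(j)$ is the parity of $f^-$ at position $j$ and also the parity of $f^+$ at position $\alpha_f(j)$. The pad of a probe at a position is then a linear form in the variables $a_f(j)$.

Let $A_1,\dots,A_n$ be independent copies of $A$. The \emph{deficiency} of the wiring is the number of pairs $(q,j)$ with $q\in A_j$, minus the rank of their forms. The \emph{reference action} of the wiring is $g\mapsto\alpha_g$.

\begin{lemma}\label{wiring}
\begin{enumerate}[(a)]
\item Suppose that an action satisfies all clauses at all points, and let $\alpha_f$ be the permutation assigned to the label of $f$. The deficiency is zero unless the loop is active at every point of some cycle of $u$.
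\item There is $c>0$, depending only on the test, such that the expected deficiency of any wiring is at least $c$ times the number of bad points of its reference action.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Dcal$ be a nonempty set of active pairs whose forms sum to zero. By (C1), a port at a given position lies in at most one active probe. Therefore $\Dcal$ covers $f^-$ at $j$ if and only if it covers $f^+$ at $\alpha_f(j)$.

If $\Dcal$ contained a bridge $\{f^-,g^-\}$ at $j$, it would cover both $f^+$ and $g^+$ at $\alpha_f(j)=\alpha_g(j)$, contrary to (C3). So $\Dcal$ has no bridges, and hence covers no port of a reference wire.

Apart from bridges, each port of a clause wire lies in exactly one probe. Suppose that $\Dcal$ covers such a port. Following its word backward, we find that $\Dcal$ contains the root of the clause at some $j$. Following the words forward, we find that it contains the end of each word $w$ at $jw$. One of the words fixes $j$, contrary to (C2).

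Only the loop wire $f$ remains, so $\Dcal$ contains the loop at some $j$. It then covers $f^+$ at $j$, hence $f^-$ at $\alpha_f^{-1}(j)$, and so it contains the loop there too. Repeating this gives a whole cycle.

(b) We define three kinds of \emph{defect} at a position $j$. Each comes with a set of pairs whose forms sum to zero and which has no conflict at any position.
\begin{itemize}
\item A non-reference wire $f$ with label $g$ has $\alpha_f(j)\ne\alpha_g(j)$. Take its bridge at $j$ and the end of $g$ at $\alpha_g(j)$. Add the links and the end that are met by following the wires onward from $f^+$ at $\alpha_f(j)$; for the loop wire, add only its end. These probes share no ports and include no root. A word does not repeat a generator, so (C3) applies only to the end of $g$ and the probe containing $f^+$. These are at different positions.
\item For some clause, following the wires of each word from $j$ leads to a position other than $j$. Take the root at $j$ with the links and ends along these paths. Only (C2) could apply, and no end is at $j$.
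\item The permutation of the loop wire fixes $j$. Take the loop at $j$, whose form is zero.
\end{itemize}
Each set involves at most $|\Pcal|$ positions, so it is entirely active with probability at least $2^{-|\Pcal|^2}$. Classify the defects by their leading probe, which is the bridge, root or loop named first. Within a class, the leading probe at $j$ occurs only in the set belonging to $j$. The entirely active sets of a class are therefore independent linear relations. It follows that the expected deficiency is at least $2^{-|\Pcal|^2}/|\Pcal|$ times the total number of defects.

Finally, there are at least as many defects as bad points. If a clause fails at $j$, then either $j$ has a defect of the second kind, or one of the paths from $j$ meets a defect of the first kind. If $\alpha_u$ fixes $j$, the loop wire has a defect of the first or third kind at $j$. Each defect is reached from at most one starting point.
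\end{proof}

\section{Lower Bound}\label{lower}
\begin{thm}\label{ach}
If the machine halts, then $(0,\Pmax)$ is achievable with $W_i=(S_i,\hat S_i)$, and hence under each form in (\ref{forms}).
\end{thm}

As in \cite{CK}, data that need no protection supply the randomness that protects the rest. Because of the disclosure, we take these data from a later block of the source.

\begin{proof}
Take the action of Lemma~\ref{test}(a) with $r=\lceil\sqrt n\rceil$, and the wiring of Lemma~\ref{wiring}(a). Divide time into $\beta=\lfloor n/(c_0r)\rfloor$ blocks of length $c_0r$, and send the leftover symbols uncoded.

In block $b$, let $F$ equal the $M$ part of source block $b$. Fill $V$ with the $U$ part of source block $b+1$, taken modulo $\beta$, as follows: port $f^-$ of the $j$th symbol goes to position $j$, and port $f^+$ goes to position $\alpha_f(j)$. Bob receives all of $M$ and one cell from every port of every source symbol, so his distortion is zero.

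Let $G_b$ consist of the $M$ part of block $b$, the $U$ part of block $b+1$, and the channel randomness in block $b$. The $G_b$ are independent of each other and of the leftover symbols. Consider a time $i$ in a block $b<\beta$. Eve's knowledge depends on $G_b$ only through her channel output in block $b$ and the earlier symbols of $M$ in that block.

Deleting the loop from a conflict-free set leaves it conflict-free, so the loop is active with probability at most $\frac12$. By Lemma~\ref{wiring}(a), the deficiency in block $b$ is zero with probability at least $1-c_02^{-r}$. Given active sets for which it is zero, property (U) shows that the active pads are independent and uniform. Eve's output in the block is then independent of the $M$ part. She therefore guesses $M_i$ with probability at most $2^{-|\Qcal|}+c_02^{-r}$. This bound applies to all but $O(\sqrt n)$ times $i$.
\end{proof}

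\section{Example}
Take a clause with the single word $g_1g_2$ and wires $f_1,f_2$. Put $j'=\alpha_{f_1}(j)$ and $j''=\alpha_{f_2}(j')$. The root at $j$, the link at $j'$ and the end at $j''$ have the pads
\[
a_{f_1}(j),\qquad a_{f_1}(j)+a_{f_2}(j'),\qquad a_{f_2}(j').
\]
If all three are active and $\Lambda=1$ at those positions, Eve adds her three observations and learns a parity of the secret bits. When $j''\ne j$, this happens with probability bounded away from zero. When $j''=j$, the conflict (C2) prevents it. Thus a memoryless channel enforces a relation between permutations of arbitrarily distant positions. In the same way, the bridges make all wires with a common label use nearly the same permutation.

\subsection*{Discussion of Theorem~\ref{main}}
Without disclosure, a small amount of secrecy is enough to force the largest distortion \cite{Cheap,MMF}. In our systems one channel use suffices, so the dependence on the machine comes entirely from the disclosure.

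\begin{prop}
If nothing is disclosed, then $(0,\Pmax)$ is achievable in the constructed system, whether or not the machine halts.
\end{prop}

\begin{proof}
Let $F_1$ and $V_1$ be uniform and independent of each other and of the source. Active probes are nonempty and disjoint, and only two cells per port are active. The active pads at time $1$ are therefore independent and uniform, and $Z_1$ is independent of $(F_1,S^n)$. For $i\ge2$, send $X_i=(M_i+F_1,U_i)$. Bob's distortion is at most $1/n$, and each single $M_i$ is independent of $Z^n$.
\end{proof}

\section{Upper Bound}\label{upper}
\begin{thm}\label{conv}
If $(0,\Pmax)$ is achievable in the constructed system under one of the forms in (\ref{forms}), then the test has actions whose fraction of bad points tends to zero.
\end{thm}

We show that an arbitrary sequence of codes achieving this pair is close to a wiring. Fix such a sequence. In this section $M,U,F,V,A,\bar A,\Lambda$ denote whole sequences of length $n$, and $\Theta=(S^n,X^n)$. Constants depend only on the system.

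A \emph{slot} is a port at a position. There are $N=|\Ecal|n$ slots, and they index both $U$ and $V$. We write $L_s$ for the size of slot $s$. A \emph{pattern} $B$ selects one cell in each slot, and $V_B\in\Fbb_2^N$ lists the selected entries. The number of slots in which two patterns differ is $\rho(\cdot,\cdot)$.

Throughout, $(B,B^*)$ is uniform over pairs of patterns that differ in every slot, and is independent of $\Theta$. For a set $\Delta$ of slots, $B^\Delta$ is the pattern equal to $B^*$ on $\Delta$ and to $B$ elsewhere. Jointly with $\Theta$, the triple $(F,B,V_B)$ has the distribution of $Y^n$.

Three general facts, Lemmas~\ref{count}--\ref{fkn}, are stated and proved at the end of the section.

\subsection{Entropy Constraints}
\begin{lemma}\label{entropy}
The encoders satisfy
\begin{align}
H(F|M)&=o(n),\label{e1}\\
H(V_B,V_{B^*}|M,B,B^*)&=2N-o(n),\label{e2}\\
H(\ell_A(V)|M,A)&=\Ebb|A|-o(n),\label{e3}
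\end{align}
where $\ell_A(V)$ lists the pads of the $|A|$ active probes over all positions. Consequently,
\begin{equation}\label{e4}
I(F,V_B;F,V_{B^*}|M,B,B^*)=o(n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tilde M=M$ if the source is disclosed, and $\tilde M=\hat M$ otherwise. Bob's distortion vanishes, so Fano's inequality gives $H(\tilde M|M)=o(n)$ and $H(M|Y^n)=o(n)$. Eve may use her best guess of $\tilde M_i$ from $(Z^n,\tilde M^{i-1})$ as a guess of $M_i$. Its success probability $p_i$ for $\tilde M_i$ must therefore average at most $2^{-|\Qcal|}+o(1)$. By Jensen's inequality,
\[
H(\tilde M|Z^n)\ge-\sum_i\log p_i\ge n|\Qcal|-o(n).
\]
Hence $I(M;Z^n)=o(n)$.

Realize $(B,B^*)$ as the two active cells of each slot, in random order, and put $G=(A,B,B^*,\Lambda)$. Let $Z'$ be the list of padded bits that Eve receives. Let $Z''$ be the list she would receive if every bit of $\Lambda$ were flipped. Given $G$, each list has mutual information $o(n)$ with $M$. The two lists and the inactive entries of $F$ together determine $(F,V_B)$, and so determine $M$ up to entropy $o(n)$. Therefore
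\[
n|\Qcal|-o(n)\le I(M;Z'',F_{\bar A^c}|Z',G)\le H(Z''|G)+n|\Qcal|-\Ebb|\bar A|.
\]
It follows that $H(Z''|M,G)\ge\Ebb|\bar A|-o(n)$, and thus
\begin{equation}\label{big}
H(F,V_B,V_{B^*},\ell_A(V)|M,G)\ge2N+\Ebb|A|-o(n).
\end{equation}
On the other hand, $(F,V_B)$ consists of $n|\Qcal|+N$ bits and carries $n|\Qcal|-o(n)$ bits about $M$. So $H(F,V_B|M,G)\le N+o(n)$, and likewise for $B^*$. By submodularity,
\[
H(F,V_B,V_{B^*}|M,G)+H(F|M)\le2N+o(n).
\]
Together with (\ref{big}), this proves (\ref{e1}). We may then delete $F$ from (\ref{big}). The remaining variables consist of $2N+|A|$ bits, which gives (\ref{e2}) and (\ref{e3}). Finally, (\ref{e4}) follows from (\ref{e1}) and (\ref{e2}).
\end{proof}

\subsection{Structure of the Decoder}
Eve plays no further role, so we may replace the decoder by a deterministic one with no greater distortion. From $(F,B,V_B)$ it produces a pattern $K(B)$ of source cells and guesses $\hat U(B)$ of their entries. We suppress the dependence of both on $\Theta$. For any uniform pattern independent of $\Theta$, the expected number of wrong guesses is $o(n)$.

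\begin{lemma}\label{lip}
Let $\Delta$ be a random set of slots, possibly dependent on $\Theta$, with $(B,B^*)$ independent of $(\Theta,\Delta)$. Then
\[
\Ebb\,\rho(K(B),K(B^\Delta))\le\Ebb|\Delta|+I(\Theta;\Delta|M)+o(n).
\]
\end{lemma}

\begin{proof}
The pattern $B^\Delta$ is uniform and independent of $\Theta$. Let $O=(M,\Delta,B,B^*,F,V_B,V_{B^\Delta})$. By (\ref{e1}),
\[
I(U;O)\le I(\Theta;\Delta|M)+N+\Ebb|\Delta|+o(n).
\]
Running the decoder twice gives guesses for $N+\rho(K(B),K(B^\Delta))$ source cells, at most two per slot, with $o(n)$ expected errors. Apply Lemma~\ref{count}.
\end{proof}

The next proof, and that of Lemma~\ref{mask}, condition on a small random set of coordinates. This device is familiar from \cite{Montanari,RT}.

\begin{lemma}\label{disjoint}
$\Ebb\,\rho(K(B),K(B^*))=N-o(n)$.
\end{lemma}

\begin{proof}
Put $O_r=(K_r(B),\hat U_r(B))$ and define $O^*_r$ from $B^*$ in the same way. Fix $\theta\in(0,1)$ and draw $m=\lceil\theta N\rceil$ slots $r_1,\dots,r_m$ uniformly and independently. Let
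\[
G_a=(M,B,B^*,r_1,\dots,r_{a-1},O_{r_1},\dots,O_{r_{a-1}}),
\]
and let $\mu_a$ be the law of $O_{r_a}$ given $(G_a,r_a)$. Define $\mu_a^*$ likewise from $O^*$. We claim that, uniformly in $a$ and $k$,
\begin{equation}\label{bal}
\Ebb|\mu_a(k,0)-\mu_a(k,1)|\le O(\sqrt\theta)+o(1).
\end{equation}
Write $r=r_a$. Slots of size less than $k$ contribute nothing to (\ref{bal}) and are omitted. With $\chi=(-1)^{U_{r,k}}$,
\[
\mu_a(k,0)-\mu_a(k,1)=\Ebb[\chi|G_a,r]-\Ebb[\chi1_{\{K_r\ne k\}}|G_a,r]+\zeta,
\]
where $\zeta$ accounts for wrong guesses and $\Ebb|\zeta|=o(1)$. The two conditional expectations are bounded as follows.
\begin{itemize}
\item We have $I(U;G_a)\le\theta N\log(2L)$. Apply Lemma~\ref{count} to the $k$th cells of the slots, and then Pinsker's inequality. Since $r$ is uniform and independent of $G_a$, the first term has mean absolute value $O(\sqrt\theta)$.
\item Let $O=(M,B,B^*,(O_s)_s)$. By (\ref{e1}), $I(U;O)\le N+o(n)$. Apply Lemma~\ref{count} to the cells $(s,K_s)$ together with the cells $(s,k)$ for which $K_s\ne k$. The first group contributes $N-o(n)$, so the second contributes $o(n)$. By Pinsker's inequality, $\Ebb[\chi1_{\{K_r\ne k\}}|O,r]$ has mean absolute value $o(1)$. The same then holds given $(G_a,r)$, since $G_a$ is a function of $O$ and independent randomness.
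\end{itemize}
This proves (\ref{bal}).

Under $\mu_a\otimes\mu_a^*$, the probability of equal cells with equal guesses exceeds that of equal cells with unequal guesses by
\[
\sum_k\big(\mu_a(k,0)-\mu_a(k,1)\big)\big(\mu^*_a(k,0)-\mu^*_a(k,1)\big).
\]
By (\ref{e4}), Lemma~\ref{decouple} applies to $(O_{r_a})_a$ and $(O^*_{r_a})_a$, given $(M,B,B^*,r_1,\dots,r_m)$. Averaging over $a$, we obtain for a uniform slot $r$
\[
\Pbb[K_r(B)=K_r(B^*)]\le2\,\Pbb[K_r(B)=K_r(B^*),\ \hat U_r(B)\ne\hat U_r(B^*)]+O(\sqrt\theta)+o(1).
\]
The event on the right requires a wrong guess. Let $n\to\infty$ and then $\theta\to0$.
\end{proof}

\begin{defn}
A \emph{layout} $(\sigma,\tau)$ assigns to each source slot $r$ a channel slot $\sigma(r)$ with the same port, and a permutation $\tau_r$ of $[L_r]$. It defines the pattern $\tilde K(B)$ with $\tilde K_r(B)=\tau_r(B_{\sigma(r)})$.
\end{defn}

\begin{lemma}\label{layout}
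There is a layout, depending on $\Theta$, with $\Ebb\,\rho(K(B),\tilde K(B))=o(n)$. For every random set $\Delta$ of slots, it satisfies
\begin{equation}\label{hall}
\Ebb\,|\sigma^{-1}(\Delta)|\le\Ebb|\Delta|+I(\Theta;\Delta|M)+o(n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_\theta$ contain each slot independently with probability $\theta$, and put $\delta(\theta)=\Ebb\,\rho(K(B),K(B^{\Delta_\theta}))$. Lemma~\ref{lip} gives $\delta(\theta)\le\theta N+o(n)$. The triangle inequality and Lemma~\ref{disjoint} give $\delta(\frac13)+\delta(\frac23)\ge N-o(n)$. Hence
\begin{equation}\label{second}
2\delta(\tfrac13)-\delta(\tfrac23)=o(n).
\end{equation}

Fix $\Theta$ and a source slot $r$. Let $\phi(B)\in\mathbb R^{L_r}$ be the standard basis vector indexed by $K_r(B)$. Let $\phi=\sum_I\phi_I$ be its Hoeffding decomposition. Thus $\phi_I$ depends only on the slots in $I$ and has mean zero in each of them, and the $\phi_I$ are orthogonal. The transition from $B_s$ to $B_s^{\Delta_\theta}$ multiplies mean-zero functions by $1-\theta c_s$, where $c_s=L_s/(L_s-1)\in(1,\frac32]$. Therefore
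\[
\Pbb[K_r(B)=K_r(B^{\Delta_\theta})\,|\,\Theta]=\sum_I\|\phi_I\|^2\prod_{s\in I}(1-\theta c_s).
\]
The contribution of $r$ to the left side of (\ref{second}) is the expectation of
\[
\sum_I\|\phi_I\|^2\Big[1-2\prod_{s\in I}\big(1-\tfrac13c_s\big)+\prod_{s\in I}\big(1-\tfrac23c_s\big)\Big].
\]
The bracket is zero for $|I|\le1$, and is at least $1-2(\frac23)^2=\frac19$ otherwise. Hence $\eps_r:=\sum_{|I|\ge2}\|\phi_I\|^2$ satisfies $\Ebb\sum_r\eps_r=o(n)$. Lemma~\ref{fkn} and Jensen's inequality now give slots $\sigma(r)$ and maps $\tau_r:[L_{\sigma(r)}]\to[L_r]$ with $\Ebb\,\rho(K(B),\tilde K(B))=o(n)$.

If $\tau_r$ is not injective, then $\tilde K_r(B)=\tilde K_r(B^*)$ with probability at least $L^{-2}$. By Lemma~\ref{disjoint}, the expected number of such $r$ is $o(n)$. Call the other slots good; they have $L_{\sigma(r)}\le L_r$.

Apply Lemma~\ref{lip} with $\Delta$ equal to the $n$ slots of one port. The expected number of good $r$ mapped into that port is at most $n+o(n)$. These numbers sum to $N-o(n)$, so each equals $n+o(n)$. Hence
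\[
\Ebb\sum_{r\text{ good}}(L_r-L_{\sigma(r)})=o(n).
\]
Different ports have different sizes. So, with $o(n)$ exceptions on average, $\sigma(r)$ has the same port as $r$ and $\tau_r$ is a permutation. Redefining the exceptions gives a layout. Inequality (\ref{hall}) follows from Lemma~\ref{lip}, because $\rho(\tilde K(B),\tilde K(B^\Delta))=|\sigma^{-1}(\Delta)|$.
\end{proof}

\subsection{Structure of the Encoder}
So far the layout may depend on the source. We now fix it by revealing a negligible amount of information.

\begin{lemma}\label{freeze}
There is a random variable $C$ that determines $M$, with $I(\Theta;C|M)=o(n)$, and a layout $(\sigma',\tau')$ determined by $C$ in which $\sigma'$ is bijective. This layout differs from $(\sigma,\tau)$ at $o(n)$ source slots on average.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{lowent}
H(\tilde K(B)|M,B)=o(n).
\end{equation}
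Fix a port $e$ and order the cells of each of its $n$ slots independently at random. This gives patterns $b^1,\dots,b^{L_e}$ on those slots. Let $\kappa^l$ be the part of $\tilde K$ at port $e$, evaluated at $b^l$. It is a function of $(\Theta,b^l)$.

For $l\ne l'$, extend $(b^l,b^{l'})$ to a pair $(B,B^*)$ by independent choices at the other ports. By Lemma~\ref{layout}, Fano's inequality and (\ref{e4}),
\[
I(\kappa^l;\kappa^{l'}|M,b^1,\dots,b^{L_e})=I(\kappa^l;\kappa^{l'}|M,B,B^*)=o(n).
\]
The equality holds because both sides equal $I(\kappa^l;\kappa^{l'}|M,b^l,b^{l'})$. Let $\mu^l_r$ be the law of $\kappa^l_r$ given $M$, all of these patterns $b^1,\dots,b^{L_e}$, and the earlier coordinates of $\kappa^l$. We always have $\kappa^l_r\ne\kappa_r^{l'}$, so Lemma~\ref{decouple} gives $\sum_r\Ebb\langle\mu^l_r,\mu^{l'}_r\rangle=o(n)$.

The vector $\sum_l\mu^l_r$ has $L_e$ entries with sum $L_e$, so its squared norm is at least $L_e$. Hence $\sum_r\sum_l\Ebb(1-\|\mu^l_r\|^2)=o(n)$. The largest entry of a probability vector is at least its squared norm. Fano's inequality and the chain rule therefore give $H(\kappa^1|M,b^1)=o(n)$. Summing over ports proves (\ref{lowent}).

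Draw a uniform pattern $B^0$ independently of $\Theta$, and put $R=(M,B^0,\tilde K(B^0))$. Let $C$ be a conditionally independent copy of $\Theta$ given $R$, and let $(\sigma',\tau')$ be the layout that Lemma~\ref{layout} assigns to this copy. Then $C$ contains the same $M$ as $\Theta$. By (\ref{lowent}),
\begin{equation}\label{copy}
I(\Theta;C|M)+I(B^0;\Theta,C)=I(\Theta,B^0;C|M)=I(R;C|M)=I(R;\Theta|M)=o(n).
\end{equation}
Moreover, the two layouts agree on $B^0$:
\begin{equation}\label{agree}
\tau_r(B^0_{\sigma(r)})=\tau'_r(B^0_{\sigma'(r)})\quad\text{for all }r.
\end{equation}
For each $r$ at which the layouts differ, join $\sigma(r)$ to $\sigma'(r)$ by an edge, possibly a self-loop. Let $\Delta$ be the set of slots that meet an edge. Consider the fraction of all patterns that satisfy (\ref{agree}). In a component with $v\ge2$ slots, one coordinate determines the others, which gives a factor of at most $3^{-(v-1)}\le3^{-v/2}$. A component with one slot gives a factor of at most $1-1/L$. So the fraction is at most $2^{-c_1|\Delta|}$ for a constant $c_1>0$.

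It follows that $c_1\Ebb|\Delta|\le I(B^0;\Theta,C)=o(n)$, and hence $H(\Delta)\le Nh(\Ebb|\Delta|/N)=o(n)$. By (\ref{hall}), the layouts differ at $o(n)$ source slots on average.

Apply (\ref{hall}) once more, with $\Delta$ equal to the image of $\sigma'$. By (\ref{copy}), this image has expected size $N-o(n)$. We can therefore make $\sigma'$ bijective on each port by changing $o(n)$ values on average, as a function of $C$.
\end{proof}

Move the source entries to their places in the channel input by setting $\tilde U_{\sigma'(r),b}=U_{r,\tau'_r(b)}$. The next lemma says that Alice sends $\tilde U$, apart from an offset that $C$ almost determines.

\begin{lemma}\label{mask}
$H(V+\tilde U|C)=o(n)$.
\end{lemma}

\begin{proof}
Take $(B,B^*)$ independent of $(\Theta,C)$. We have
\begin{align}
H(\tilde U_B|V_B,B,C)&=o(n),\label{m1}\\
H(V_B,V_{B^*}|B,B^*,C)&=2N-o(n),\label{m2}\\
H(\tilde U_B|B,C)&=N-o(n).\label{m3}
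\end{align}
These hold for the following reasons.
\begin{itemize}
\item (\ref{m1}): By Lemmas~\ref{layout} and~\ref{freeze}, Bob's guesses, rearranged by $\sigma'$, estimate $\tilde U_B$ with $o(n)$ expected errors. Use Fano's inequality and (\ref{e1}).
\item (\ref{m2}): Use (\ref{e2}) and $I(\Theta;C|M)=o(n)$.
\item (\ref{m3}): By (U) and data processing for divergence, $N-H(\tilde U_B|B,C)\le I(U;C)=o(n)$.
\end{itemize}

Fix $\theta\in(0,\frac12)$ and let $\Delta$ be an independent uniform set of $m=\lceil\theta N\rceil$ slots. Let $B'$ equal $B$ on $\Delta$ and $B^*$ elsewhere. Let $V'$ and $U'$ be the restrictions of $V_B$ and $\tilde U_B$ to $\Delta$. With every term conditioned on $(C,B,B^*,\Delta)$,
\begin{equation}\label{local}
H(U'|V')\le H(U'|V_B)+H(U'|V_{B'})+I(V_B;V_{B'}|V')=o(n).
\end{equation}
The first two terms are small by (\ref{m1}), applied to $B$ and to $B'$. The third is at most $I(V_B;V_{B^*})$, which is small by (\ref{m2}).

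Put $G=(C,B,\Delta,V',U')$. Let $s$ be uniform outside $\Delta$, and let $\xi=V_{s,B_s}$ and $\xi'=\tilde U_{s,B_s}$. When slots are revealed in random order, the successive conditional entropies of these pairs do not increase. So (\ref{local}) gives $H(\xi,\xi'|G,s)\le1+o(1)$. Revealing $(V',U')$ removes at most $2m$ bits of entropy. By (\ref{m2}), (\ref{m3}) and subadditivity, both $H(\xi|G,s)$ and $H(\xi'|G,s)$ are therefore at least $1-2\theta-o(1)$.

For a distribution of two bits, define
\[
\Psi=(1-H(\xi))+(1-H(\xi'))+H(\xi'|\xi).
\]
This function is continuous and nonnegative, and it vanishes only if $\xi+\xi'$ is constant. By compactness, for every $\eta>0$ there is $c_\eta$ with $H(\xi+\xi')\le\eta+c_\eta\Psi$. For the conditional distribution given $(G,s)$, the bounds above give $\Ebb\Psi\le6\theta+o(1)$. Thus
\[
H(V_B+\tilde U_B|B,C)\le2m+N\big(\eta+6c_\eta\theta+o(1)\big).
\]
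Divide by $n$ and let $n\to\infty$, $\theta\to0$ and $\eta\to0$, in that order. This shows that the left side is $o(n)$. Finally, shift $B$ cyclically within every slot by $0,1,\dots,L-1$. Each shifted pattern is uniform, and together they cover all cells.
\end{proof}

\subsection{Completion of the Proofs}\label{finish}
\begin{proof}[Proof of Theorem~\ref{conv}]
Take $A$ independent of $(\Theta,C)$. By (\ref{e3}), Lemmas~\ref{freeze} and~\ref{mask}, and the linearity of the pads,
\[
H(\ell_A(\tilde U)|C,A)\ge\Ebb|A|-o(n).
\]
Let $\sigma'_e$ be the permutation of $[n]$ that $\sigma'$ induces at port $e$. Permuting the cells of a slot does not change its parity. So, given $C$, the parities of $\tilde U$ follow the wiring
\[
\alpha_f=\sigma'_{f^+}\circ(\sigma'_{f^-})^{-1}.
\]
The entropy of a list of binary linear forms is at most their rank. Hence the expected deficiency of this wiring is $o(n)$. By Lemma~\ref{wiring}(b), some value of $C$ gives an action on $[n]$ with $o(n)$ bad points.
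\end{proof}

Theorem~\ref{main} follows from Theorem~\ref{ach}, Theorem~\ref{conv} and Lemma~\ref{test}(b).

\begin{proof}[Proof of Corollary~\ref{uncomp}]
Let $\Pi^*$ and $\Pmax$ refer to the system of Theorem~\ref{main}. For $\eps=\frac12,\frac13,\dots$, keep its source and channel, and give both Bob and Eve the distortion measure
\[
d_\eps(S,\hat S)=(1-\eps)1_{\{\hat M\ne M\}}+\eps\,d(S,\hat S).
\]
Let $\Pi^*_\eps$ be the optimal payoff of the new system. We have
\[
\eps d\le d_\eps\le d,\qquad 1_{\{\hat M\ne M\}}\le d_\eps\le1_{\{\hat M\ne M\}}+\eps,
\]
and therefore
\[
\Pi^*(0)\le\Pi^*_\eps(\eps^2)\le\Pi^*(\eps)+\eps.
\]
If the machine halts, the middle term is at least $\Pmax$ for every $\eps$. If it does not halt, the right side is less than $\Pmax$ for small $\eps$, because the achievable set is closed.

Suppose that the algorithm in the corollary exists. Run it in parallel on all of these systems, with $D=\eps^2$. It eventually lists a number below $\Pmax$ if and only if the machine does not halt. Running the machine alongside it would decide the halting problem.
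\end{proof}

\subsection{Auxiliary Lemmas}
\begin{lemma}\label{count}
Let $O$ be a random variable that determines a set $\Dcal$ of source cells with at most two cells per slot. Put $h_c(o)=H(U_c|O=o)$. Then
\[
I(U;O)\ge\Ebb\sum_{c\in\Dcal}\big(1-h_c(O)\big).
\]
If $O$ yields guesses for the cells of a subset $\Dcal'\subseteq\Dcal$ with $o(n)$ expected errors, then these cells contribute $\Ebb|\Dcal'|-o(n)$ to the sum.
\end{lemma}

\begin{proof}
Fix $O=o$. By (U), the prior distribution of the cells in $\Dcal$ is uniform. Data processing gives $D(P_{U|O=o}\|P_U)\ge|\Dcal|-H(U_{\Dcal}|O=o)$. Use subadditivity and average over $o$. The last claim follows from Fano's inequality and the concavity of $h$, since there are at most $2N$ cells.
\end{proof}

\begin{lemma}\label{decouple}
Let $(O_a)$ and $(O'_a)$, $a\in[m]$, be finite-valued sequences, with $m\le N$ and $I(O;O'|G)=o(n)$. Let $\mu_a$ be the law of $O_a$ given $(G,O^{a-1})$, and define $\mu'_a$ likewise from $O'$. For every set $E$ of pairs,
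\[
\sum_a\big|\Pbb[(O_a,O'_a)\in E]-\Ebb(\mu_a\otimes\mu'_a)(E)\big|=o(n).
\]
\end{lemma}

\begin{proof}
Let $\nu_a$ be the law of $(O_a,O'_a)$ given $G$ and both pasts. The chain rule gives
\[
I(O;O'|G)=\sum_a\Ebb\,D(\nu_a\|\mu_a\otimes\mu'_a).
\]
By the Pinsker and Cauchy--Schwarz inequalities, the sum in the lemma is at most $\sqrt{m\,I(O;O'|G)}$.
\end{proof}

The last lemma is a weak form of the theorem of Friedgut, Kalai and Naor \cite{FKN}. See \cite{ADFS} for larger alphabets and for its use on colorings of product graphs. We include a proof because our coordinates have unequal alphabets.

\begin{lemma}\label{fkn}
Let $B$ have independent finite-valued coordinates, and let $\phi(B)$ be a standard basis vector in dimension at most $L$. Suppose that its Hoeffding decomposition has $\sum_{|I|\ge2}\|\phi_I\|^2=\eps$. Then $\phi$ agrees with a basis-vector-valued function of one coordinate, except with probability $O(\eps^{1/4})$. The constant depends only on $L$.
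\end{lemma}

\begin{proof}
Let $\psi=\Ebb\phi+\sum_s\phi_s$ be the part of degree at most one. Put $v_s=\|\phi_s\|^2$ and $v=\sum_sv_s\le1$. The $\phi_s$ are independent and centered, with entries bounded by $1$. Expanding the sixth moment of each entry gives $\Ebb|\psi|^6=O(1)$. By the Cauchy--Schwarz inequality, $\Ebb|\psi-\phi|^4=O(\sqrt\eps)$.

Since $\phi\otimes\phi=\operatorname{diag}\phi$, we have pointwise
\[
|\psi\otimes\psi-\operatorname{diag}\psi|\le|\psi-\phi|^2+3|\psi-\phi|.
\]
The degree-two part of the matrix on the left is $\sum_{s<s'}(\phi_s\otimes\phi_{s'}+\phi_{s'}\otimes\phi_s)$. Its squared norm is at least $\sum_{s\ne s'}v_sv_{s'}$. Therefore
\[
(v-\max_sv_s)^2\le\sum_{s\ne s'}v_sv_{s'}=O(\sqrt\eps).
\]
For a maximizing $s$, this gives $\|\phi-\Ebb\phi-\phi_s\|^2=O(\eps^{1/4})$. Round $\Ebb\phi+\phi_s$ to the nearest basis vector and apply Markov's inequality.
\end{proof}

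\section{Conclusion}
With a shared key and a noiseless link, lossy secrecy under causal disclosure has a single-letter solution. Over general finite memoryless wiretap channels, its optimal payoff cannot be approximated by any algorithm, and it is undecidable whether the blind-guess bound is attained. The reason is that a secrecy constraint can force uncoded transmission while leaving the order of the symbols free, and a memoryless channel can test that order. Computable solutions must therefore restrict the channel, the distortion measures or the alphabets. Whether one fixed system has an uncomputable optimal payoff remains open.

\end{document}
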